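# When Does the Douglas–Rachford Method Converge with Cutters and Subgradient Projections?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the projections in the Douglas–Rachford method are replaced by cutters, the method can acquire fixed points that do not lead to a solution. Existing analyses avoid these points by shortening the reflections. We keep the full reflections and ask whether the iterates converge at all. For regular cutters in $\mathbb R^d$, convergence is guaranteed exactly when the two sets cannot be separated or their intersection has dimension at least $d-1$. Subgradient projectors behave better: in any Hilbert space, the iterates converge weakly as soon as one of the sets contains a ball that meets the other. In finite dimensions it therefore suffices that one constraint function have a Lipschitz gradient. The ball cannot be replaced by any sharper solid of revolution, nor the Lipschitz condition by any weaker modulus of continuity. We also give two Euclidean norms on $\mathbb R^6$ for which an open set of starting points produces a circle of cluster points.

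## 1 Introduction

The Douglas–Rachford method seeks a point in the intersection of two closed convex sets $A$ and $B$ by reflecting in each and averaging with the current iterate. With metric projections the resulting operator is averaged, so the iterates converge weakly whenever $A\cap B\ne\emptyset$ [14]; see [13] for a survey. When a set is given by a convex inequality, it is often much cheaper to project onto a separating half-space. This leads to *cutters* [7], and in particular to *subgradient projectors* [5].

Díaz Millán, Lindstrom and Roshchina [11] made this substitution. They proved convergence to a feasible point, under natural regularity assumptions, when both steps are strictly shorter than reflections. For true reflections they showed, using the maximum norm in the plane, that infeasible points may be fixed and that the usual recovery of a solution may fail. In their examples the iteration stands still, so they do not decide whether it converges.

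Later work has approached this case from several sides. Cegielski [8] and Cegielski, Reich and Zalas [9] treat relaxed cutters whose relaxation parameters have product less than $4$; for two reflections the product equals $4$. Nilsson, Åkerman and Giselsson [15] enlarge the parameter range for exact projections. Inexact Douglas–Rachford methods [10, 12, 17] control the projection error, which a single subgradient step does not do. The closest applicable result we know is that of Bauschke, Dao and Moursi [3] on Fejér monotone sequences, which requires $A\cap B$ to have codimension at most one. Continua of cluster points are known for projections onto nonconvex sets [4].

We ask: *with true reflections, must the iterates converge?* Our answer has three parts.

1. For regular cutters in $\mathbb R^d$ we characterise the pairs $(A,B)$ for which they must (Theorem 1). Two externally tangent discs are not such a pair.
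2. For subgradient projectors we prove weak convergence under an interior ball condition at a single feasible point (Theorem 2). The functions need not be smooth, and the intersection may be a singleton.
3. We show that this condition is sharp, both among solids of revolution and on the scale of $C^{1,\omega}$ functions (Theorem 3). Without it, even two Euclidean norms can produce divergence (Theorem 4).

Thus projections, subgradient projectors and general cutters give three different convergence theories.

#### Outline

Section 2 fixes notation and collects the tools. Section 3 contains the convergence theorems, and Section 4 the examples that limit them. In Section 5 we specialise to smooth constraints and explain when the limit solves the problem.

## 2 Background and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $A$ and $B$ are closed and convex, $C:=A\cap B\neq\emptyset$, and $\lambda\in(0,1)$ is fixed. A hyperplane *separates* $A$ and $B$ if they lie in its two opposite closed half-spaces. *Divergent* means not convergent. Coordinates are written $x^{(1)},x^{(2)},\dots$

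**Definition 1.** A *cutter for $A$* is a map $\mathcal P:\mathcal H\to\mathcal H$ with fixed point set $A$ such that $\langle x-\mathcal Px,z-\mathcal Px\rangle\le0$ for all $x\in\mathcal H$ and $z\in A$. It is *regular* if, for bounded sequences, $x_n-\mathcal Px_n\to0$ implies $\mathrm d(x_n,A)\to0$.

**Definition 2.** A function $f:\mathcal H\to\mathbb R$ *describes* $A$ if it is convex and Lipschitz on bounded sets, and $A=\{f\le0\}$. Given a selection $s(x)\in\partial f(x)$, its *subgradient projector* is
$$P_fx:=x-\frac{f(x)}{\|s(x)\|^2}s(x)\quad\text{if }f(x)>0,\qquad P_fx:=x\quad\text{otherwise}.$$
We write $R_f:=2P_f-\mathrm{Id}$.

Subgradient projectors are cutters, and in finite dimensions they are regular [11, Section 4]. The choice $f=\mathrm d(\cdot,A)$ gives the metric projection.

Given cutters $\mathcal P_A,\mathcal P_B$ and a point $x_0$, the *Douglas–Rachford sequence* is defined by
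$$a_n:=x_n-\mathcal P_Ax_n,\quad y_n:=x_n-2a_n,\quad b_n:=y_n-\mathcal P_By_n,\quad x_{n+1}:=x_n-2\lambda(a_n+b_n).\tag{1}$$
This is the case $\gamma=\mu=0$ of the scheme in [11], and $\lambda=1/2$ is the classical choice. We call $(x_n)$ a *subgradient sequence* if $\mathcal P_A=P_f$ and $\mathcal P_B=P_g$, where $f$ and $g$ describe $A$ and $B$.

**Lemma 1.** *Suppose $0\in C$, and put $\alpha_n:=\langle a_n,x_n-a_n\rangle\ge0$ and $\beta_n:=\langle b_n,y_n-b_n\rangle\ge0$. Then*
$$\|x_{n+1}\|^2=\|x_n\|^2-4\lambda(\alpha_n+\beta_n)-4\lambda(1-\lambda)\|a_n+b_n\|^2.\tag{2}$$
*Hence all sequences in (1) are bounded, and $\alpha_n$, $\beta_n$ and $\|a_n+b_n\|^2$ are summable. Moreover, $\|x_n-z\|$ is nonincreasing for every $z\in C$.*

*Proof.* We have $\|y_n\|^2=\|x_n\|^2-4\alpha_n$ and $\|y_n-2b_n\|^2=\|y_n\|^2-4\beta_n$. Expanding the squared norm of $x_{n+1}=(1-\lambda)x_n+\lambda(y_n-2b_n)$ gives (2). The last claim follows by translation. ∎

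Two of our constructions use half-spaces that are nearly opposite.

**Lemma 2.** *Let $\|e\|=1$, $\|x\|\le2$ and $\langle e,x\rangle\ge1/2$. Let*
$$H=\{\langle u,\cdot\rangle\le c\},\qquad H'=\{\langle v,\cdot\rangle\ge-c'\},\qquad c,c'\ge0,$$
*where $\Delta:=\|u-e\|+\|v-e\|+c+c'$ is sufficiently small, and put $\xi:=u-v$. The step (1) for the projections onto $H$ and $H'$ has $a=\tau u$ and $b=-\tau'v$ with $\tau,\tau'=\langle e,x\rangle+O(\Delta)$, and*
$$x^+-x=-2\lambda\big(\langle e,x\rangle\xi-\langle\xi,x\rangle e\big)+O(\Delta\|\xi\|+c+c').\tag{3}$$

*Proof.* The numbers $\tau=(\langle u,x\rangle-c)/\|u\|^2$ and $\tau'=-(\langle v,x-2\tau u\rangle+c')/\|v\|^2$ equal $\langle e,x\rangle+O(\Delta)$. They are therefore positive and give the two projections. So $a+b$ is a smooth function of the data, and it vanishes when $u=v$ and $c=c'=0$. At $u=v=e$, $c=c'=0$, its derivative with respect to $v$ in the direction $-\xi$ is $\langle e,x\rangle\xi-\langle\xi,x\rangle e$. ∎

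We quote three results.

**Fact 1** (Opial; see [2]). *A bounded sequence converges weakly if its distance to each of its weak cluster points converges.*

**Fact 2** ([3, Fact 2.1(v) and Theorem 2.8]). *In $\mathbb R^d$, suppose that $\dim C\ge d-1$, that $\|x_n-z\|$ is nonincreasing for every $z\in C$, and that $x_{n+1}-x_n\to0$. Then $(x_n)$ converges.*

A *modulus* is a continuous, concave, strictly increasing function $\omega$ from $[0,\infty)$ onto itself. A differentiable function $f$ is $C^{1,\omega}$ if $\|\nabla f(x)-\nabla f(y)\|\le K\omega(\|x-y\|)$ for some $K$ and all $x,y$. For a function $\rho$ on $[0,\infty)$ we write $\rho^*(t):=\sup_{r\ge0}(rt-\rho(r))$.

**Fact 3** (Azagra, Le Gruyer and Mudarra [1, Theorem 4.11]). *Let $\omega$ be a modulus and $\rho(r)=\int_0^r\omega$. To each point $q$ of a set $E\subset\mathcal H$ attach an affine function $F_q$. Suppose that, for some $M>0$,*
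$$F_q(q)-F_{q'}(q)\ge M\rho^*\big(\|\nabla F_q-\nabla F_{q'}\|/M\big)\qquad(q,q'\in E).\tag{4}$$
*Then some convex $C^{1,\omega}$ function has the same value and gradient as $F_q$ at each $q\in E$.*

## 3 Convergence of Reflection Methods

We begin with general cutters. For these, Fejér monotonicity already gives everything that is true.

**Theorem 1.** *Let $\mathcal H=\mathbb R^d$. The following are equivalent:*

1. *every Douglas–Rachford sequence generated by regular cutters for $A$ and $B$ converges;*
2. *no hyperplane separates $A$ and $B$, or $\dim C\ge d-1$.*

*Proof.* We may assume $0\in C$. If $\dim C\ge d-1$, apply Lemma 1 and Fact 2.

Suppose that no hyperplane separates the sets. The cutter inequality gives $\langle a_n,\cdot\rangle\le\alpha_n$ on $A$ and $\langle b_n,\cdot\rangle\le\beta_n$ on $B$. By Lemma 1, a nonzero cluster point of $(a_n)$ would be the normal of a separating hyperplane. So $a_n,b_n\to0$. By regularity all cluster points of $(x_n)$ lie in $C$, and Fact 1 applies.

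Conversely, suppose that $\dim C\le d-2$, and that for some unit vector $e$ we have $\langle e,\cdot\rangle\le0$ on $A$ and $\langle e,\cdot\rangle\ge0$ on $B$. Put $A_0:=A\cap e^\perp$ and $B_0:=B\cap e^\perp$.

There is a unit vector $p\perp e$ such that each of the two functionals $\pm\langle p,\cdot\rangle$ is nonpositive on at least one of $A_0$ and $B_0$. Indeed, if one of these sets has empty interior in $e^\perp$, take $p$ orthogonal to it. Otherwise their interiors in $e^\perp$ are nonempty and disjoint, and we separate them within $e^\perp$.

Suppose $\langle p,\cdot\rangle\le0$ on $A_0$, and let $\epsilon>0$ be small. The support function $\sigma_A$ vanishes at $e$ and has subdifferential $A_0$ there. Hence the closure of its directional derivative at $e$ is the support function of $A_0$ [16, Theorem 23.2], which vanishes at $p$. So there is $p'$ with $\|p'-p\|<\epsilon$ and $\sigma_A(e+\theta p')\le\epsilon\theta$ for all small $\theta>0$. In Lemma 2 take
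$$(u,v,c,c')=(e+\theta p',\,e,\,\epsilon\theta,\,0).$$
If instead $\langle p,\cdot\rangle\le0$ on $B_0$, argue with $\sigma_B$ at $-e$ and take $(e,\,e-\theta p',\,0,\,\epsilon\theta)$. In both cases $A\subset H$ and $B\subset H'$, and for $\theta\le\epsilon$ formula (3) reads
$$x^+=\exp(-2\lambda\theta J)x+O(\epsilon\theta),\qquad Jx:=\langle e,x\rangle p-\langle p,x\rangle e.$$
Choose $\theta=1/(4\lambda N)$ with $N$ large. Since $\exp(-2\lambda\theta J)$ is a rotation, $N$ such steps rotate $x$ through the angle $1/2$, with total error $O(\epsilon)$. Using $-p$ in place of $p$, we can rotate back.

Start at $x_0=e$ and alternate these two manoeuvres, with tolerances $\epsilon_j$ of sufficiently small sum. The iterates satisfy $\|x_n\|\le1$ and $\langle e,x_n\rangle\ge1/2$, so Lemma 2 keeps applying. They return infinitely often to small neighbourhoods of both $e$ and $\exp(-J/2)e$, and hence diverge.

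It remains to define the cutters. The $x_n$ are distinct, since their norms decrease strictly by (2). At each step we may increase $c$ by at most $\epsilon\theta$ so that $y_n$ differs from its predecessors, and this does not affect the estimates. Let $\mathcal P_A$ at $x_n$, and $\mathcal P_B$ at $y_n$, be the projections onto the half-spaces of step $n$. Elsewhere use the metric projections. These maps are cutters. They are regular because their displacements at the exceptional points are bounded away from zero. ∎

The half-spaces in this proof were chosen independently of one another. Those of a subgradient projector all come from one convex function, and we now use this. Assume $0\in C$. For a unit vector $e$ put $Sx:=x-2\langle e,x\rangle e$. Let $W(e)$ be the set of points $w$ with $\langle e,w\rangle>0$ for which there are $\kappa,\kappa'>0$ such that
$$f\ge\kappa\langle e,\cdot\rangle\ \text{ with equality at }w,\qquad g\ge-\kappa'\langle e,\cdot\rangle\ \text{ with equality at }Sw.\tag{5}$$
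For suitable selections, these points are infeasible fixed points of the kind found in [11]. Note that $W(e)\cap C=\emptyset$, and that $e^\perp$ separates $A$ and $B$ if $W(e)\ne\emptyset$.

**Lemma 3.** *Let $0\in C$ and let $(x_n)$ be a subgradient sequence. Suppose that $x_n\rightharpoonup w$ and $a_n\to a$ along a subsequence. If $a=0$, then $w\in C$. Otherwise, with $e=a/\|a\|$, we have $w\in W(e)$ and $\langle e,w\rangle=\|a\|$.*

*Proof.* Let $L$ bound the subgradients used in the iteration. Then $f(x_n)\le L\|a_n\|$ and $g(y_n)\le L\|b_n\|$. Along the subsequence, $b_n\to-a$ and $y_n\rightharpoonup w-2a$. If $a=0$, weak lower semicontinuity gives $w\in C$.

Let $a\ne0$. From $\alpha_n\to0$ we get $\langle e,w\rangle=\|a\|$, and so $w-2a=Sw$. We also get $\langle e,\cdot\rangle\le0$ on $A$, whence $f(w)>0$. Pass to a further subsequence along which $\|s(x_n)\|\to\kappa$. The subgradient inequality is
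$$f(x)\ge\frac{\|s(x_n)\|}{\|a_n\|}\big(\langle a_n,x\rangle-\alpha_n\big)\qquad(x\in\mathcal H),$$
and in the limit $f\ge\kappa\langle e,\cdot\rangle$. On the other hand, $0<f(w)\le\lim f(x_n)=\kappa\|a\|$. So $\kappa>0$ and equality holds at $w$. The argument for $g$ is the same. ∎

The next estimate is the key to convergence. A subgradient reflection may increase the distance to such a point, but only by an amount *quadratic* in its deviation from $S$.

**Lemma 4.** *Let $\|e\|=1$ and $\kappa>0$. Suppose that $f\ge\kappa\langle e,\cdot\rangle$, with equality at a point $w$ where $t:=\langle e,w\rangle>0$. If $h:=\langle e,x\rangle>0$ and $a:=x-P_fx$, then*
$$\|R_fx-Sw\|^2\le\|x-w\|^2+\frac{4t}{h}\|a-he\|^2.$$

*Proof.* We have $f(x)\ge\kappa h>0$ and $a=\|a\|^2s(x)/f(x)$. Therefore
$$\langle a,w-x+a\rangle=\frac{\|a\|^2}{f(x)}\big(f(x)+\langle s(x),w-x\rangle\big)\le\|a\|^2\frac{f(w)}{f(x)}\le\frac th\|a\|^2.$$
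Since $R_fx-Sw=x-w-2(a-te)$, it follows that
$$\|R_fx-Sw\|^2-\|x-w\|^2=4\langle a,w-x+a\rangle+4th-8t\langle a,e\rangle\le\frac{4t}h\|a-he\|^2.\qquad∎$$

**Theorem 2.** *Suppose that $A$ or $B$ contains a closed ball of positive radius that meets $C$. Then every subgradient sequence converges weakly to a point $w$, and $(a_n)$ converges strongly to a vector $a$. If $a=0$, then $w\in C$. Otherwise, the hyperplane through $w-a$ with normal $a$ separates $A$ and $B$, and so contains $C$.*

*Proof.* *Step 1: the normals align.* After translating and shrinking the ball, we may assume that $0\in C$ and that $\mathbb B(-re,r)\subset A$ or $\mathbb B(re,r)\subset B$, where $\|e\|=1$ and $r>0$. In the first case the cutter inequality on the ball gives $r(\|a_n\|-\langle a_n,e\rangle)\le\alpha_n$, and so
$$\big\|a_n-\|a_n\|e\big\|^2\le2\|a_n\|\alpha_n/r.$$
In the second case $\|b_n+\|b_n\|e\|^2\le2\|b_n\|\beta_n/r$.

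Put $t_n:=\|a_n\|$ and $h_n:=\langle e,x_n\rangle$. Since $\|a_n+b_n\|$ is square summable, so are $\|a_n-t_ne\|$ and $\|b_n+t_ne\|$ in either case. Also $t_n(h_n-t_n)=\alpha_n-\langle a_n-t_ne,x_n\rangle$. Hence
$$\varepsilon_n:=\|a_n-t_ne\|+\|b_n+t_ne\|+t_n|h_n-t_n|\quad\text{satisfies}\quad\sum\varepsilon_n^2<\infty.$$
If $t_n\to t$ along a subsequence, then $a_n\to te$ along it. By Lemma 3, every weak cluster point of $(x_n)$ therefore lies in $C\cup W$, where $W:=W(e)$.

*Step 2: a quasi-Fejér inequality.* Fix $w\in W$ and $\delta>0$, and consider the indices $n$ with $h_n\ge\delta$. For these, (5) gives $Lt_n\ge f(x_n)\ge\kappa\delta$. Thus $h_n-t_n=O(\varepsilon_n)$, with a constant depending on $w$ and $\delta$. Writing $h_n':=-\langle e,y_n\rangle=2\langle e,a_n\rangle-h_n$, we obtain
$$h'_n-h_n=O(\varepsilon_n),\qquad a_n-h_ne=O(\varepsilon_n),\qquad b_n+h_n'e=O(\varepsilon_n).$$
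In particular $h_n'\ge\delta/2$ for large $n$. Apply Lemma 4 to $(f,e,w,x_n)$ and then to $(g,-e,Sw,y_n)$, and use convexity of $\|\cdot-w\|^2$. This gives $K_\delta$ and $N_\delta$ such that
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2+K_\delta\varepsilon_n^2\qquad\text{whenever }n\ge N_\delta\text{ and }h_n\ge\delta.\tag{6}$$

*Step 3: if some weak cluster point $w$ lies in $W$, then $\liminf h_n>0$.* Suppose not. Choose $x_{n_k}\rightharpoonup w$ with $n_k\ge N_{1/k}$ and $K_{1/k}\sum_{n\ge n_k}\varepsilon_n^2\le1/k$. Let $m_k$ be the first index from $n_k$ onwards with $h_{m_k}<1/k$. By (6),
$$\|x_{m_k}-w\|^2\le\|x_{n_k}-w\|^2+1/k.$$
We may assume $x_{m_k}\rightharpoonup z$. Then $\langle e,z\rangle\le0$, so $z\in C$, and $D:=\lim\|x_n-z\|^2$ exists. Passing to the limit above gives
$$D+\|w-z\|^2\le D-\|w-z\|^2.$$
Thus $w=z$, a contradiction.

*Step 4: conclusion.* Let $w$ be any weak cluster point. If $w\in C$, then $\|x_n-w\|$ converges by Lemma 1. If $w\in W$, then by Step 3 inequality (6) holds for all large $n$ with a fixed $\delta$, so $\|x_n-w\|$ again converges. Fact 1 gives weak convergence.

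By Lemma 3 the weak limit determines every cluster point of $(t_n)$, so $(a_n)$ converges. If its limit is nonzero, then $w\in W$ and the hyperplane in the statement is $e^\perp$. ∎

**Example 1.** Let $A$ and $B$ be externally tangent discs in the plane. By Theorem 1, some regular cutters produce a divergent sequence. By Theorem 2, no subgradient projectors do, whichever convex functions describe the discs.

## 4 Limiting Examples

Could a less rounded set replace the ball in Theorem 2? For a convex function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$, consider the solid of revolution
$$A_\rho:=\big\{x\in\mathbb R^3: x^{(3)}\le-\rho\big(\|(x^{(1)},x^{(2)})\|\big)\big\}.$$

**Theorem 3.**

1. *All subgradient sequences for $A=A_\rho$ and $B=-A_\rho$ converge if and only if $\rho(r)=O(r^2)$ as $r\to0$.*
2. *Let $\omega$ be a modulus that is not $O(r)$ as $r\to0$. Then there are convex $C^{1,\omega}$ functions $f,g$ on $\mathbb R^3$, with $f(0)=g(0)=0$, that generate a divergent subgradient sequence.*

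We prescribe the orbit first and interpolate afterwards, a familiar tactic for counterexamples (see, for instance, [6]). The difficulty is to weight the half-spaces so that they all come from one pair of convex functions.

**Proposition 1.** *There are $\eta\in(0,1/4)$ and $\theta>0$, depending only on $\lambda$, with the following property. Let $\delta_j>0$ and $c_j\ge0$ satisfy*
$$\delta_{j+1}\le\eta\delta_j,\qquad\sum_{j\ge0}\big(\delta_j+c_j/\delta_j^2\big)\le\eta^2.\tag{7}$$
*Then there are affine functions $\ell_n,m_n$ on $\mathbb R^3$ and a divergent sequence (1) whose $n$-th step uses the projections onto $\{x:\ell_n(x)\le0\}$ and $\{y:m_n(-y)\le0\}$. Moreover, there are indices $j=j(n)$ such that each of the two families $(F_n,q_n)=(\ell_n,x_n)$ and $(F_n,q_n)=(m_n,-y_n)$ satisfies:*

- (a) *$F_n=w_n(\langle e_3+U_n,\cdot\rangle-c_j)$, where $U_n\perp e_3$, $\|U_n\|\le2\delta_j$ and $1-\delta_j\le w_n\le1$;*
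- (b) *$\|q_n\|\le2$, $q_n^{(3)}\ge1/2$ and $F_n(q_n)\ge q_n^{(3)}+\theta\delta_j^2$;*
- (c) *$F_n(q_n)\ge F_{n'}(q_n)+\theta\|\nabla F_n-\nabla F_{n'}\|^2$ for all $n'$.*

*Proof.* Implied constants depend only on $\lambda$, and $\eta$ is chosen small in terms of them.

*Step 1: the orbit.* Start at $x_0=(\lambda\delta_0,0,1)$ and proceed in stages. Stage $j$ begins at a point with $x^{(1)}=\lambda\delta_j$. Write $\delta=\delta_j$, $c=c_j$ and $\sigma=(-1)^j$. Every step of the stage uses the half-spaces of Lemma 2 with
$$e=e_3,\qquad u=(\delta,0,1),\qquad v=u-\xi,\qquad c'=c.$$
The steps are of two kinds.

- *Drift steps* have $\xi=-\sigma\delta^2e_2$. We take them until $\sigma x^{(2)}\ge\eta$.
- *Exit steps* $i=0,\dots,k$ follow. They have $\xi=d_i\delta e_1$, where $d_i:=(-4)^{i-k}d$. Here $k$ is defined by $\delta/4<4^{-k}\le\delta$, and $d\in[1/2,3/4]$ is chosen below.

For $0\le p\le k+1$ we have
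$$\delta/8\le|d_0|\le\delta,\qquad\sum_{l<p}d_l=\frac{d_0-d_p}5,\qquad\sum_{l<p}|d_l|\le\frac{|d_p|}3.\tag{8}$$

Suppose that the iterates so far lie in the box $|x^{(1)}|,|x^{(2)}|\le2\eta$, $|x^{(3)}-1|\le\eta$. By Lemma 2, $x^+-x=-2\lambda\tau'\xi+2\lambda(\tau'-\tau)u$. The coefficient of $u$ is the change in $x^{(3)}$. By (3) it is $O(\eta\|\xi\|)$, because $\|\xi\|\ge\delta^2/8$ and $c\le\eta^2\delta^2$. Thus, with scalar error terms,
$$x^+-x=-2\lambda(1+O(\eta))\,\xi+O(\eta\|\xi\|)\,u.\tag{9}$$

Each drift step increases $\sigma x^{(2)}$ by $2\lambda\delta^2(1+O(\eta))$. So there are $O(\eta/\delta^2)$ of them, and throughout the drift $x^{(1)}=\lambda\delta(1+O(\eta))$. Exit steps leave $x^{(2)}$ unchanged. After $p$ of them, (8) and (9) give
$$x^{(1)}=\lambda\delta\big(1+\tfrac25d_p+O(\eta)\big).$$
For $p=k+1$ this is $\lambda\delta(1-\frac85d+O(\eta))$, and the exact value depends continuously on $d$. By the intermediate value theorem we can choose $d=5/8+O(\eta)$ so that it equals $\lambda\delta_{j+1}$. The next stage starts there.

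The iterates do stay in the box, for every trial value of $d$. By (2), each step decreases $\|x\|^2$ by $O(c+\|\xi\|^2)$, so stage $j$ decreases it by $O(c_j/\delta_j^2+\delta_j^2)$. By (7), each new iterate has $\|x\|^2=1+O(\eta^2)$. It also has $x^{(1)}=O(\eta^2)$, $|x^{(2)}|\le\eta+O(\eta^2)$ and $x^{(3)}>0$. Hence $x^{(3)}=1+O(\eta^2)$, which closes the induction.

The orbit diverges, since $x^{(2)}$ is alternately at least $\eta$ and at most $-\eta$.

Put $z:=-y=2\tau u-x$. At the points from which the steps of stage $j$ are taken,
$$\tfrac{15}{16}+O(\eta)\le\frac{x^{(1)}}{\lambda\delta}\le\tfrac54+O(\eta),\qquad z=\big(2\delta-x^{(1)}+O(\eta\delta),\,-x^{(2)},\,1+O(\eta)\big).\tag{10}$$
Within a stage, $z^+-z=-(x^+-x)+2\langle u,x^+-x\rangle u/\|u\|^2$. So (9) gives
$$z^+-z=2\lambda(1+O(\eta))\,\xi+O(\eta\|\xi\|)\,u.\tag{11}$$

*Step 2: the weights.* For every step of the stage take
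$$\ell:=(1-\lambda\delta^2/2)(\langle u,\cdot\rangle-c).$$
Put $\nu:=(2-\lambda)/4$. For $m_n$ take, in the drift steps and in exit step $i$ respectively,
$$M_*:=w_*(\langle u+\sigma\delta^2e_2,\cdot\rangle-c),\qquad M_i:=w_i(\langle u-d_i\delta e_1,\cdot\rangle-c),$$
where $w_*:=1-3\nu\delta^2$. By (10), at all points of the stage,
$$\ell(x)-x^{(3)}\ge\delta^2\big(\tfrac{7\lambda}{16}+O(\eta)\big),\qquad M_*(z)-z^{(3)}\ge\delta^2\big(\tfrac{1-\lambda}2+O(\eta)\big).\tag{12}$$

Let $z_0,\dots,z_k$ be the values of $z$ in the exit steps. Consider the differences
$$\chi_i(z):=M_i(z)-M_*(z)=(w_i-w_*)\big(\langle u-d_i\delta e_1,z\rangle-c\big)-w_*\big(d_i\delta z^{(1)}+\sigma\delta^2z^{(2)}\big).$$
We define $w_i$ by requiring
$$\chi_i(z_0)=\tfrac\lambda5\delta^2(2d_id_0-d_i^2).\tag{13}$$
Since $z_0^{(1)}=\delta(4\nu+O(\eta))$, this gives $w_i-w_*=\delta^2(4\nu d_i-\frac\lambda5d_i^2+O(\eta))$. As $d_i\le5/8+O(\eta)$, we get
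$$\nu\delta^2/3\le1-w_i=O(\delta^2).\tag{14}$$
In particular (a) holds.

*Step 3: comparisons within a stage.* Using $|d_i|\ge\delta/8$, we find
$$\langle\nabla\chi_i,e_1\rangle=-d_i\delta(1+O(\eta)),\quad\langle\nabla\chi_i,e_2\rangle=-\sigma\delta^2(1+O(\eta)),\quad\langle\nabla\chi_i,u\rangle=O(\delta^2),$$
and hence $\|\nabla\chi_i\|=O(|d_i|\delta)$. By (11), a drift step increases $\chi_i(z)$ by $2\lambda\delta^4(1+O(\eta))$. Exit step $l<k$ changes it by $-2\lambda d_id_l\delta^2(1+O(\eta))$.

Going back from $z_0$, and using $2d_id_0\le d_i^2/2+2\delta^2$, we obtain at every drift point
$$\chi_i(z)\le\chi_i(z_0)-\lambda\delta^4\le-\tfrac\lambda{10}\delta^2d_i^2.$$
Going forward, (8) and (13) give
$$\chi_i(z_p)=\tfrac\lambda5\delta^2\big(d_p^2-(d_p-d_i)^2+O(\eta|d_id_p|)\big).$$
Set $d_*:=0$. For distinct $i,p\in\{*,0,\dots,k\}$ we have $|d_p-d_i|\ge\frac{15}{16}\max\{|d_i|,|d_p|\}$. Consequently, at a point to which $M_p$ is assigned,
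$$M_p-M_i\ge\tfrac\lambda{10}\delta^2\max\{d_i^2,d_p^2\}.$$
This proves (c) for two steps of the same stage; for $\ell$ there is nothing to prove. Together with (10) and (12), it also proves (b).

*Step 4: comparisons between stages.* By (12), (14) and Step 3, there is $\theta_1>0$, depending only on $\lambda$, with two properties. Every weight $w$ of stage $j$ satisfies $\theta_1\delta_j^2\le1-w=O(\delta_j^2)$. At every point $q$ of stage $j$, the assigned function exceeds $q^{(3)}$ by at least $\theta_1\delta_j^2$.

Let $F$ be a function of stage $j$ with weight $w$, and let $q$ be a point of the same family from stage $j'\ne j$. By (10),
$$F(q)-q^{(3)}=w-1+O(\delta_j\delta_{j'}+\eta\delta_j^2).$$
This is at most $-\theta_1\delta_j^2/2$ if $j'>j$, and it is $O(\eta\delta_{j'}^2)$ if $j'<j$. In both cases the function assigned to $q$ exceeds $F$ there by at least $\frac12\theta_1\max\{\delta_j,\delta_{j'}\}^2$. By (a), their gradients differ by at most $6\max\{\delta_j,\delta_{j'}\}$. This completes the proof of (c). ∎

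*Proof of Theorem 3.* (1) If $\rho(r)=O(r^2)$, then $A_\rho$ contains a small ball through $0$, and Theorem 2 applies.

Otherwise $\liminf_{t\to0}\rho^*(t)/t^2=0$. Indeed, a bound $\rho^*(t)\ge\kappa t^2$ on $[0,t_0]$ implies $\rho^*(t)\ge\kappa t_0t$ for $t\ge t_0$ by convexity. Conjugating then gives $\rho(r)\le r^2/(4\kappa)$ for $r\le\kappa t_0$.

So we can satisfy (7) with $c_j:=\rho^*(2\delta_j)$. By (a), all $\ell_n$ and $m_n$ are then nonpositive on $A_\rho$. Therefore the Lipschitz convex functions
$$f(x):=\max\Big\{\tfrac14\mathrm d(x,A),\ \sup_n\ell_n(x)\Big\},\qquad g(y):=\max\Big\{\tfrac14\mathrm d(y,B),\ \sup_nm_n(-y)\Big\}$$
describe $A$ and $B$. By (b) and (c), $f(x_n)=\ell_n(x_n)$, so $\nabla\ell_n\in\partial f(x_n)$. By (c), $x_n=x_{n'}$ forces $\nabla\ell_n=\nabla\ell_{n'}$, so these subgradients extend to a selection. The same holds for $g$. The divergent orbit is thus a subgradient sequence.

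(2) Let $\rho(r)=\int_0^r\omega$. By concavity $\rho(r)\ge r\omega(r)/2$, so $\rho(r)$ is not $O(r^2)$. As above, we can satisfy (7) with $c_j:=\rho^*(8\delta_j)$. Attach $\ell_n$ to $x_n$, and attach $\langle e_3,\cdot\rangle$ to the origin. We verify (4).

By (a), $\|\nabla\ell_n-e_3\|\le3\delta_j$, and all differences of gradients have norm at most $1$. For $0\le s\le\omega(1)$ we have $\rho^*(s)\le s\,\omega^{-1}(s)\le s^2/\omega(1)$. So for large $M\ge1$,
$$M\rho^*(t/M)\le\theta t^2/9\qquad(0\le t\le1).$$
With (b) and (c), this gives (4) at each $q=x_n$. At $q=0$, convexity of $\rho^*$ gives
$$M\rho^*(3\delta_j/M)\le\tfrac38c_j\le-\ell_n(0).$$
Fact 3 now provides $f$. Applied to the family $(m_n,-y_n)$, it provides $y\mapsto g(-y)$. ∎

These functions were built around a single orbit. Divergence also occurs for very simple functions, and from an open set of starting points.

**Theorem 4.** *On $\mathbb C^3$, regarded as $\mathbb R^6$, define Euclidean norms $f$ and $g$ by*
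$$f(x)^2=|x^{(1)}-x^{(2)}|^2+\tfrac34|x^{(2)}|^2+|x^{(3)}+\tfrac12x^{(2)}|^2,$$
$$g(x)^2=|x^{(1)}-x^{(2)}|^2+|x^{(1)}|^2+|x^{(3)}-ix^{(1)}|^2.$$
*For all $x_0$ in a nonempty open set, the subgradient sequence satisfies $n^{2i}x_n\to(s,0,0)$ for some $s\ne0$. In particular, the cluster points of $(x_n)$ form a circle, as do those of $(P_fx_n)$, and none of them is feasible.*

*Proof.* We write $O_k$ for terms of order at least $k$ in $v=(\zeta,\psi)\in\mathbb C^2$.

*Step 1: one reflection.* Consider the norm with square
$$x^*Qx=|x^{(1)}-x^{(2)}|^2+(p-|q|^2)|x^{(2)}|^2+|x^{(3)}+\bar qx^{(2)}|^2.$$
Its subgradient reflection is $Rx=x-\tau Qx$, where $\tau=2x^*Qx/\|Qx\|^2$. It commutes with multiplication by complex scalars.

Let $x=(1,\zeta,\psi)$ and $L:=p\zeta+q\psi$. Then
$$Qx=(1-\zeta,\,-1+\zeta+L,\,\bar q\zeta+\psi),\qquad\tau=1+\operatorname{Re}L+O_2.$$
Hence $Rx=\mu\,(\zeta',1,\psi')$, where
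$$\mu=1-i\operatorname{Im}L+O_2,\qquad\zeta'=\zeta-\operatorname{Re}L+O_2,\qquad\psi'=-\bar q\zeta+O_2.\tag{15}$$
The number $x^*Rx=\mu(\zeta'+\bar\zeta+\bar\psi\psi')$ is real. Taking its imaginary part gives the one second-order term that we need:
$$\operatorname{Im}\zeta'-\operatorname{Im}\zeta=\operatorname{Im}L\cdot\operatorname{Re}(\zeta+\zeta')-\operatorname{Im}(\bar\psi\psi')+O_3.\tag{16}$$

*Step 2: two reflections.* The norm $f$ is the case $(p,q)=(1,\frac12)$. The norm $g$ is the case $(2,i)$ with the first two coordinates exchanged. Applying (15) twice, with $L':=2\zeta'+i\psi'$, gives
$$R_gR_f(1,v)=M\,(1,v''),\qquad v''=(\zeta'',\psi''),\qquad M=1-i\operatorname{Im}(L+L')+O_2.$$
Write $v=tv_*+r$, where
$$t=\operatorname{Im}\zeta,\qquad v_*=(-1+i,\,-1+\tfrac i2),\qquad r=(r_1,\,r_2+ir_3),\quad r_1,r_2,r_3\in\mathbb R.$$
For $v=tv_*$, to first order,
$$L=(-\tfrac32+\tfrac54i)t,\quad\zeta'=(\tfrac12+i)t,\quad\psi'=\tfrac12(1-i)t,\quad L'=(\tfrac32+\tfrac52i)t,\quad v''=tv_*.$$
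For $v=r$, to first order, $v''=(r_2/2,-ir_2/2)$, which has norm at most $\|r\|/\sqrt2$.

Suppose $r=O(t^2)$, so that $v''=v+O(t^2)$. Add (16) for the two reflections. The terms involving $\psi$ cancel to second order, and $\operatorname{Re}(\zeta+\zeta')=-t/2+O(t^2)$. Therefore
$$\operatorname{Im}\zeta''=t-\tfrac{15}8t^2+O(t^3),\qquad M=1-\tfrac{15}4it+O(t^2).\tag{17}$$

*Step 3: an invariant region.* One Douglas–Rachford step maps $(1,v)$ to $N(1,v^+)$, where
$$N=1-\lambda+\lambda M,\qquad v^+=v+\frac{\lambda M}N(v''-v).$$
By the linearisation in Step 2, there is $K_0>0$ such that $\|r^+\|\le(1-\lambda/4)\|r\|+K_0t^2$ whenever $\|r\|\le t$ and $t$ is small. Put $K:=8K_0/\lambda$ and
$$V:=\{v:\ 0<t<\epsilon,\ \|r\|<Kt^2\}.$$
For small $\epsilon$ and $v\in V$, this bound and (17) give
$$t^+=t-\tfrac{15}8\lambda t^2+O(t^3)\in(0,t),\qquad\|r^+\|<(1-\lambda/8)Kt^2<K(t^+)^2.$$
So $V$ is invariant.

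Let $x_0$ be any nonzero complex multiple of a point $(1,v)$ with $v\in V$; such points form an open set. Then $t_n\to0$ and $1/t_{n+1}-1/t_n\to15\lambda/8$. Thus $nt_n\to8/(15\lambda)$ and $\sum t_n^2<\infty$. Finally,
$$\frac{x_{n+1}^{(1)}}{x_n^{(1)}}=1-\tfrac{15}4i\lambda t_n+O(t_n^2)=\Big(\frac{t_{n+1}}{t_n}\Big)^{2i}\big(1+O(t_n^2)\big).$$
Hence $t_n^{-2i}x_n^{(1)}$ has a nonzero limit, and so does $n^{2i}x_n^{(1)}$. Since $v_n\to0$, we get $n^{2i}x_n\to(s,0,0)$ and $n^{2i}P_fx_n\to(s/2,s/2,0)$. The numbers $n^{-2i}$ cluster at every point of the unit circle, which finishes the proof. ∎

## 5 Implementations

A common situation is that one constraint is a smooth inequality, while the other is nonsmooth or is handled by exact projection.

**Corollary 1.** *Suppose that one of $f,g$ has a Lipschitz gradient near some feasible point. Suppose also that this function takes a negative value, or that $\mathcal H$ is finite dimensional. Then the conclusions of Theorem 2 hold.*

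*Proof.* Say the function is $f$ and the point is $0$; the other case is the same. If $f(0)<0$, then $0$ is interior to $A$. If $f(0)=0$ and $\nabla f(0)\ne0$, the local bound $f(x)\le\langle\nabla f(0),x\rangle+K\|x\|^2$ shows that $A$ contains a ball through $0$. In both cases Theorem 2 applies.

In the remaining case $f(0)=0$ and $\nabla f(0)=0$. Then $f\ge0$, so $\mathcal H$ is finite dimensional. Condition (5) would force $\nabla f(0)=\kappa e$, so every $W(e)$ is empty. By Lemma 3, all cluster points of $(x_n,a_n)$ lie in $C\times\{0\}$. Now apply Fact 1. ∎

Together with Theorem 3, this identifies the exact smoothness threshold. All subgradient sequences for consistent pairs of convex $C^{1,\omega}$ functions on $\mathbb R^3$ converge if and only if $\omega(r)=O(r)$.

**Corollary 2.** *Assume the hypotheses of Theorem 2 or of Corollary 1.*

1. *If $f$ or $g$ is strictly convex, or if no hyperplane separates $A$ and $B$, then the weak limit of $(x_n)$ is feasible.*
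2. *If $g=\mathrm d(\cdot,B)$ and each supporting hyperplane of $B$ meets $B$ in one point only, then $(P_fx_n)$ converges weakly to a feasible point.*

*Proof.* Let $0\in C$. Both claims are clear if $a=0$. Otherwise $w\in W(e)$ with $e=a/\|a\|$. Then $e^\perp$ separates the sets, and by (5), $f$ and $g$ are affine on $[0,w]$ and $[0,Sw]$ respectively. This is impossible in case 1.

In case 2, both $P_fx_n$ and the points $y_n-b_n\in B$ converge weakly to $w-a$. This point lies in $B\cap e^\perp=\{0\}$. ∎

## 6 Discussion

With metric projections, a Douglas–Rachford sequence is Fejér monotone with respect to all fixed points. With general cutters, only the feasible ones are sure to keep this property. Lemma 4 shows that subgradient projectors keep it for the infeasible fixed points up to a quadratic error. An interior ball makes that error summable.

### 6.1 Further Investigation

Theorem 3 shows sharpness within two natural families. We have not characterised all pairs of sets for which every subgradient sequence converges, as Theorem 1 does for cutters. We also do not know the least dimension in which two Euclidean norms can produce divergence. Finally, an infeasible limit in Theorem 2 supplies a hyperplane containing every solution, which suggests restarting the method inside that hyperplane.

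### 6.2 Conclusion

For shortened reflections, regular cutters converge much as projections do [11]. With full reflections the three classes separate. Tangent discs distinguish general cutters from subgradient projectors. The solids $\pm A_\rho$ with $\rho(r)=r^p$, $1\le p<2$, distinguish subgradient projectors from projections.

## References

1. D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274, 2018. arXiv:1706.02235.
2. H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.
3. H. H. Bauschke, M. N. Dao and W. M. Moursi. On Fejér monotone sequences and nonexpansive mappings. *Linear Nonlinear Anal.* 1, 2015. arXiv:1507.05585.
4. H. H. Bauschke and D. Noll. On the local convergence of the Douglas–Rachford algorithm. *Arch. Math.* 102, 2014.
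5. H. H. Bauschke, C. Wang, X. Wang and J. Xu. On subgradient projectors. *SIAM J. Optim.* 25:1064–1082, 2015.
6. J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195, 2022.
7. A. Cegielski. *Iterative Methods for Fixed Point Problems in Hilbert Spaces*. Lecture Notes in Mathematics 2057, Springer, 2012.
8. A. Cegielski. Strict pseudocontractions and demicontractions, their properties, and applications. *Numer. Algorithms* 95, 2024.
9. A. Cegielski, S. Reich and R. Zalas. Regularity of the product of two relaxed cutters with relaxation parameters beyond two. Preprint, 2025.
10. R. Díaz Millán, O. P. Ferreira and J. Ugon. Approximate Douglas–Rachford algorithm for two-sets convex feasibility problems. arXiv:2105.13005, 2021.
11. R. Díaz Millán, S. B. Lindstrom and V. Roshchina. Comparing averaged relaxed cutters and projection methods: theory and examples. arXiv:1810.02463, 2018.
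12. J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.* 55:293–318, 1992.
13. S. B. Lindstrom and B. Sims. Survey: sixty years of Douglas–Rachford. arXiv:1809.07181, 2018.
14. P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16:964–979, 1979.
15. M. Nilsson, A. Åkerman and P. Giselsson. Extending Douglas–Rachford splitting for convex optimization. arXiv:2511.19637, 2025.
16. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
17. B. F. Svaiter. A weakly convergent fully inexact Douglas–Rachford method with relative error tolerance. arXiv:1809.02312, 2018.
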